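# No Compact Ideal Formulations for Multi-Period Hybrid System Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the $n$-period hybrid control problem for a time-invariant linear plant with an on/off actuator and quadratic stage costs. We prove that every conic quadratic extended formulation of this hull has size $2^{\Omega(\sqrt n)}$, and that every semidefinite one has size $2^{n^{\Omega(1)}}$. The bounds hold for *every* plant with a nonsingular state matrix, a nonzero input matrix, and positive definite weights, in any dimension. For a family of one-dimensional plants, they persist when only the total cost is modeled. As an application, optimal tracking is NP-hard for the single plant $x_{t+1}=x_t+y_t$ with state weight 1 and control weight 3. For a plant with two states, it is NP-hard even when the reference signal is the only input.

**Index Terms.** Hybrid system control, convex hull, extended formulations, indicator variables, computational complexity.

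## I. Introduction

A model predictive controller for a hybrid system solves a mixed-integer program at every sampling instant to select the modes and inputs of the next $n$ periods. References and measurements change between instants, while the plant and the weights usually do not. A convex hull description computed once for the plant could therefore replace all of these programs with convex ones.

In this paper, we ask whether such a description can be small. We consider the hybrid control problem (HCP) of Lee, Im, and Atamtürk [1] with time-invariant data and one indicator per period. Its epigraph set $X_n$ is defined by

$$
\begin{aligned}
&x_1=0,\qquad x_{t+1}=Ax_t+By_t,\\
&w_t\ge x_{t+1}^\top Qx_{t+1}+y_t^\top Ry_t,\\
&gz_t\le y_t\le hz_t,\qquad \ell\le x_{t+1}\le u,\qquad z_t\in\{0,1\},
\end{aligned}
\qquad t\in[n]. \tag{1}
$$

Here $x_t\in\mathbb R^{d_x}$ is the state, $y_t\in\mathbb R^{d_y}$ is the control, and $z_t$ switches the actuator. Throughout,

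$$
A\text{ is nonsingular},\qquad B\neq0,\qquad Q,R\succ0,\qquad g<0<h,\qquad \ell<0<u. \tag{2}
$$

Bounds may be infinite, with $0\cdot\infty=0$. We write $X_n^\Sigma$ for the set obtained by retaining only the total cost $w=\sum_tw_t$. Tracking objectives with setup costs are affine in these variables. A formulation is *ideal* if its continuous relaxation projects onto the convex hull.

The HCP is observed to be NP-hard in [1] because it contains capacitated lot-sizing [2]. That argument needs capacities that vary over time. With constant capacities, lot-sizing is polynomially solvable [3] and has a compact ideal formulation [4]. Moreover, the total-cost hull is compact for fully actuated plants without bounds when $R=0$ [5]. These results leave open the standard setting of a fixed plant with a positive control weight.

*Contributions.* We show that no plant satisfying (2) admits a compact ideal conic quadratic or semidefinite formulation of $X_n$. Any such formulation yields one of essentially the same size for every subset-sum polytope with $\Omega(n)$ items. The statement holds for each plant individually, including the stable and the fully actuated ones.

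For one-dimensional plants, we obtain the same conclusion for $X_n^\Sigma$ whenever two distinct mode sequences have the same effect on a Riccati-type recurrence. This occurs for the integrator at every integer weight ratio of at least three. It also occurs at a dense set of weight ratios above an explicit threshold, for every gain $a$ with $1/2<a^2<2$. The integrator gives NP-hardness for a fixed controller.

Section II reviews related work. Section III contains the main results, beginning with one-dimensional variables and then passing to arbitrary dimensions. Section IV applies them to tracking control, and Section V concludes.

## II. Literature review

Disjunctive programming [6] describes $\operatorname{conv}(X_n)$ with one copy of the variables for each of the $2^n$ mode sequences. Smaller relaxations convexify one or two periods at a time [7], [8]. In [1], single-period hulls are derived and projected to cuts in the original variables.

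Another line of research exploits the Hessian that remains after the states are eliminated. A general hull representation for quadratics with indicators is given in [9]. Polynomial-size descriptions are known when the Hessian is tridiagonal [10] or block-factorizable [5], and when it has low rank, tree support, or an inverse with tree support [11]. For banded Hessians, approximation schemes are developed in [12], [13], and formulations that are exact with high probability in [14]. Weak NP-hardness for structured Hessians is shown in [13], and NP-hardness at bandwidth two is reported in [14]. In these hardness results, as in those for elementary hybrid systems in [15], the matrices are part of the input.

Unconditional size bounds rest on the correspondence between extended formulations and factorizations of slack matrices [16]. For the correlation polytope, they are proved for linear [17], conic quadratic [18], and semidefinite [19] formulations. An exponential semidefinite bound for perfect matchings appears in the preprint [20]. Linear lower bounds are transferred to knapsack polytopes in [21].

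Our proofs borrow several known devices. The inverse-matrix expression for the cost of a support is used in sparse regression [22]. Relations between two parabolic matrices are studied in [23]. The compactness argument in Appendix B is the one behind lower semicontinuity of positive semidefinite rank [24]. We also use classical formulas for tridiagonal inverses [25]. The task that remains is to place an arbitrary subset-sum instance inside a plant whose matrices cannot be chosen.

## III. Convex hull of the multi-period HCP

For $\pi\in\mathbb Z^m$ and $\pi_0\in\mathbb Z$, define the *subset-sum polytope*

$$
P(\pi,\pi_0)=\operatorname{conv}\{\xi\in\{0,1\}^m:\pi^\top\xi=\pi_0\}.
$$

Let $\mathcal K$ be a product of positive semidefinite cones. A set has a *$\mathcal K$-lift* if it is an affine image of an affine section of $\mathcal K$. Affine sections and affine images of the set inherit the lift. For $\varphi:\{0,1\}^N\to\mathbb R$, let

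$$
\operatorname{epi}\varphi=\operatorname{conv}\{(z,\tau):z\in\{0,1\}^N,\ \tau\ge\varphi(z)\}.
$$

Section III-A shows how an objective can restrict the modes to concatenations of two prescribed words. Sections III-B and III-C make these binary choices interact through $(\pi^\top\xi-\pi_0)^2$. Section III-D derives the size bounds.

### A. Cost of a mode sequence

If $W\succ0$ and $\mathcal A$ has full row rank, then

$$
\min\{v^\top Wv:\mathcal Av=f\}=f^\top(\mathcal AW^{-1}\mathcal A^\top)^{-1}f. \tag{3}
$$

Applied to the dynamics, (3) will produce matrices of the following type.

A *chain* of length $N$ consists of a positive definite block tridiagonal matrix $M$, whose subdiagonal blocks are square and nonsingular, and blocks $C_1,\dots,C_N\succ0$. Put

$$
M(z)=M+\operatorname{diag}(z_1C_1,\dots,z_NC_N).
$$

A *load* is a block vector $d(z)$ whose $i$-th block depends only on $z_i$. Its cost is

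$$
V_d(z)=d(z)^\top M(z)^{-1}d(z).
$$

A function on $\{0,1\}^N$ is *representable* if it equals $V_f+\alpha$ for a constant load $f$ and an affine function $\alpha$.

**Proposition 1.** *The cost of every load is representable.*

*Proof.* Write $d_i(z_i)=d_i(0)+z_iC_iv_i$ and set $f=d(0)-Mv$. Then $d(z)=f+M(z)v$, so

$$
V_d(z)=V_f(z)+2v^\top f+v^\top M(z)v.
$$

The last two terms are affine in $z$. ∎

Let $U^0,U^1$ be binary words of equal length that differ in at least three positions. For $N>m|U^0|$ and $\xi\in\{0,1\}^m$, define

$$
z(\xi)=U^{\xi_1}U^{\xi_2}\cdots U^{\xi_m}0\cdots0\in\{0,1\}^N.
$$

The positions of the $j$-th word form *segment* $j$. A function of the form $\sum_j\phi_j(\xi_j)$ is called *separable*. Since $\xi_j$ can be read from one coordinate of $z(\xi)$, every separable function is the restriction of an affine function of $z$.

**Proposition 2.** *Let $d$ be a load and $\psi$ a function such that $V_d(z(\xi))-\psi(\xi)$ is separable. Then there is a representable $\varphi$ with $\varphi(z(\xi))=\psi(\xi)$ for every $\xi$ and $\varphi(z)\ge1$ for every other $z$.*

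*Proof.* We first construct a load that singles out the words $z(\xi)$.

Let $I_j$ be the positions of segment $j$ at which the two words differ, and let $I=\bigcup_jI_j$. For now, consider only vectors $z$ that agree with $z(\mathbf 0)$ outside $I$. Let $\hat M(z)$ be the Schur complement of $M(z)$ on $I$. Eliminating an index $i$ joins its neighbors by the nonsingular block $-M_{i+1,i}M(z)_{ii}^{-1}M_{i,i-1}$. Hence $\hat M(z)$ is block tridiagonal with constant nonsingular subdiagonal blocks, and $z_i$ enters only its $i$-th diagonal block. Denote by $i^+$ the successor of $i$ in $I$.

Define a block vector $v$ on $I$ as follows. It vanishes at the first and last positions of each $I_j$. At the second position it is any nonzero vector, and along the remaining interior positions $v_{i^+}=\hat M_{i^+i}v_i$. Then

$$
\eta_i:=v_{i^+}^\top\hat M_{i^+i}v_i
$$

is positive if $i$ and $i^+$ are both interior to the same $I_j$, and zero otherwise. Put $\bar d=\hat M(z(\mathbf 1))v$. At an end position of $I_j$, only the interior neighbor contributes to $\bar d_i$, so $\bar d_i\ne0$ there.

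Let $\zeta_i=1$ if $z_i=z(\mathbf 1)_i$, and $\zeta_i=0$ otherwise. Define the load $d^0$ by $d^0_i=\zeta_i\bar d_i$ on $I$ and $d_i^0=0$ elsewhere. Set $v_i^\zeta=\zeta_iv_i$ and $\Delta=d^0_I-\hat M(z)v^\zeta$. Completing the square gives

$$
\begin{aligned}
V_{d^0}(z)&=2(d_I^0)^\top v^\zeta-(v^\zeta)^\top\hat M(z)v^\zeta+\Delta^\top\hat M(z)^{-1}\Delta\\
&=\sum_i\zeta_iv_i^\top\bar d_i+\sum_i\eta_i(\zeta_i-\zeta_{i^+})^2+\Delta^\top\hat M(z)^{-1}\Delta .
\end{aligned}\tag{4}
$$

The second equality uses $\hat M(z)_{ii}=\hat M(z(\mathbf 1))_{ii}$ whenever $\zeta_i=1$.

The first sum in (4) is affine in $z$, and the other two terms are nonnegative. The second sum vanishes exactly when $\zeta$ has a constant value $\xi_j$ on the interior of each $I_j$. In that case $\Delta_i=0$ at interior positions, and $\Delta_i=(\zeta_i-\xi_j)\bar d_i$ at the two ends. Thus both terms vanish exactly when $z=z(\xi)$.

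Now allow all $z$. Subtract the first sum from $V_{d^0}$, and add a large multiple of the number of positions outside $I$ at which $z$ and $z(\mathbf 0)$ differ. The result has the form $\varphi^0=V_{d^0}-\alpha^0$ with $\alpha^0$ affine. It is zero at every $z(\xi)$ and positive elsewhere.

Next, consider $M(z)^{-1}d^0(z)$ at $z=z(\xi)$. Since $\Delta=0$, this vector equals $v^\zeta$ on $I$. On each maximal run of positions outside $I$, it is a fixed linear function of its values at the adjacent positions of $I$. Because $v$ vanishes at the ends of each $I_j$,

$$
M(z(\xi))^{-1}d^0(z(\xi))=\sum_j\xi_j\hat\mu^j,
$$

where $\hat\mu^j$ is a fixed vector supported in segment $j$. The cross term $2d^\top M(z)^{-1}d^0$ is therefore separable on the words $z(\xi)$.

Let $\alpha^1$ and $\alpha^2$ be affine functions that agree on these words with the cross term and with $V_d-\psi$, respectively. Define

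$$
\varphi=V_{d+\lambda d^0}-\lambda^2\alpha^0-\lambda\alpha^1-\alpha^2 .
$$

This function is representable by Proposition 1, and $\varphi(z(\xi))=\psi(\xi)$. At every other $z$ it equals $\lambda^2\varphi^0(z)+O(\lambda)$, which is at least 1 for large $\lambda$. ∎

### B. HCP with one-dimensional variables

Let $d_x=d_y=1$, and write $a,b,q,r$ for $A,B,Q,R$. Define the *weight ratio* $\kappa=r/(qb^2)$ and put $c=1/\kappa$.

Given $f\in\mathbb R^n$, define references by $\rho_0=0$ and $\rho_t=a\rho_{t-1}-f_t$. In terms of the errors $\tilde x_t=x_{t+1}-\rho_t$, the dynamics read $\tilde x_t-a\tilde x_{t-1}-by_t=f_t$ with $\tilde x_0=0$. Fix $z$ and, of the bounds, retain only $y_t=0$ for $z_t=0$. By (3), the minimum of $\sum_t(q\tilde x_t^2+ry_t^2)$ is $qV_f(z)$ for the chain

$$
M_{11}=1,\qquad M_{tt}=1+a^2\ \ (t\ge2),\qquad M_{t+1,t}=-a,\qquad C_t=c. \tag{5}
$$

Replacing $f$ with $\varepsilon f$ scales the references and all $2^n$ minimizers by $\varepsilon$. For small $\varepsilon>0$, the minimizers satisfy the bounds. The affine function

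$$
J=w+q\sum_t(\varepsilon^2\rho_t^2-2\varepsilon\rho_tx_{t+1})
$$

then ranges over $[q\varepsilon^2V_f(z),\infty)$ on the points of $X_n^\Sigma$ with modes $z$. Consequently, for $\varphi=V_f+\alpha$,

$$
\operatorname{epi}\varphi\ \text{ is the image of }\ \operatorname{conv}(X_n^\Sigma)\ \text{ under }\ \Big(z,\ \frac{J}{q\varepsilon^2}+\alpha(z)\Big). \tag{6}
$$

Consider the recurrence

$$
D_t=(1+a^2+cz_t)D_{t-1}-a^2D_{t-2},\qquad D_0=1,\quad D_{-1}=\sigma. \tag{7}
$$

Distinct words $U^0,U^1$ of equal length are *twins* if there is a $\sigma\in[0,1)$ with the following property: for every $j$, running (7) along $U^{\xi_1}\cdots U^{\xi_j}$ ends with a pair $(D_{t-1},D_t)$ that does not depend on $\xi$.

**Proposition 3.** *Twins exist in the following cases.*

1. *$a=1$ and $\kappa\ge3$ is an integer. Here one can take $\sigma=0$.*
2. *$1/2<a^2<2$ and $\kappa$ belongs to a dense subset, depending on $a$, of $(\kappa_0(a),\infty)$, where*
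$$
\kappa_0(a)=\frac{2}{\min\{2a^2-1,\ 2-a^2\}}.
$$

The proof is in Appendix A.

**Theorem 4.** *If the plant has twins, there is a constant $\gamma$ such that, for $n\ge\gamma m$, every subset-sum polytope in $\mathbb R^m$ is an affine image of a face of $\operatorname{conv}(X_n^\Sigma)$.*

*Proof.* Repeating each twin three times, we may assume that they differ in at least three positions. Let $N=n>m|U^0|$.

The positive definite matrix $M'(z)=M(z)+(1-\sigma)a^2e_1e_1^\top$ has leading principal minors $D_t$. For a vector $f$, put

$$
F_t=\sum_{i\le t}a^{-i}D_{i-1}f_i,\qquad \omega_t=\frac{a^{2t}}{D_{t-1}D_t}>0.
$$

Gaussian elimination on $M'(z)$ has pivots $D_t/D_{t-1}$ and transforms $f_t$ into $a^tF_t/D_{t-1}$. Hence $f^\top M'(z)^{-1}f=\sum_t\omega_tF_t^2$. The vector $ae_1$ corresponds to $F\equiv1$, so the Sherman–Morrison formula gives

$$
f^\top M(z)^{-1}f=\sum_t\omega_tF_t^2+\Gamma(z)\Big(\sum_t\omega_tF_t\Big)^2,
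\qquad
\Gamma(z)=\frac{1-\sigma}{1-(1-\sigma)\sum_t\omega_t}. \tag{8}
$$

The denominator is positive because $M(z)\succ0$. Thus $\Gamma(z)\ge1-\sigma>0$.

Take $z=z(\xi)$. By the twin property, $D_{t-1}$ and $D_t$ depend only on $\xi_j$ when $t$ lies in segment $j$, and they do not depend on $\xi$ when $t=n$. In segment $j$, choose two positions $t_j<t_j'$ at which the twins differ. Let $\Omega_j$ be the value of $\sum_{t_j\le t<t_j'}\omega_t$ when $\xi_j=1$. Prescribe

$$
F_t=\frac{\xi_j\pi_j}{\Omega_j}\quad(t_j\le t<t_j'),\qquad F_n=-\frac{\pi_0}{\omega_n},\qquad F_t=0\ \text{ otherwise}.
$$

The corresponding vector has entries $a^t(F_t-F_{t-1})/D_{t-1}$. Its entry at $n$ is constant. Its entries at $t_j$ and $t_j'$ are determined by $\xi_j$, and hence by the mode at the same position. All other entries vanish. The vector is therefore the value at $z(\xi)$ of a load $d$, and (8) becomes

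$$
V_d(z(\xi))=\sum_j\frac{\pi_j^2}{\Omega_j}\xi_j+\frac{\pi_0^2}{\omega_n}+\Gamma(z(\xi))\,(\pi^\top\xi-\pi_0)^2 .
$$

Apply Proposition 2 with $\psi$ equal to the last term. This gives a representable $\varphi\ge0$ whose zeros are exactly the words $z(\xi)$ with $\pi^\top\xi=\pi_0$. By (6), the face defined by $J/(q\varepsilon^2)+\alpha(z)=0$ projects onto the convex hull of these words, which is an affine copy of $P(\pi,\pi_0)$. ∎

### C. Multi-dimensional state and control variables

We now consider any plant satisfying (2). Twins need not exist, so we instead choose weights on the variables $w_t$ that make the effect of $z$ on $M(z)$ negligible.

All states lie in the reachable subspace, on which $A$ is nonsingular and $Q$ is positive definite. The bounds are used only through the fact that they contain a neighborhood of the origin. We may therefore assume that $(A,B)$ is controllable.

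Let $\nu$ be the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has full row rank. Let $L$ be a matrix of full row rank with

$$
\ker L=\operatorname{range}[AB,\dots,A^{\nu-1}B],
$$

where this range is $\{0\}$ if $\nu=1$. The kernel is a proper subspace by the minimality of $\nu$, and $LB$ has full row rank.

There is a $p\ge\nu$ for which $E=LA^pQ^{-1}L^\top$ is nonsingular. Indeed, let $\hat A$ be the compound matrix of $A$ of order $\operatorname{rank}L$. By the Cauchy–Binet formula, $\det E$ is a fixed linear function of $\hat A^p$, and this function is positive at the identity. Since $\hat A$ is nonsingular, the Cayley–Hamilton theorem writes the identity as a linear combination of $\hat A^\nu,\hat A^{2\nu},\dots$. The function cannot vanish at all of these powers.

Fix such a $p$, and define the positive definite matrices

$$
G=LA^pQ^{-1}(LA^p)^\top,\qquad H=LQ^{-1}L^\top,\qquad C=LBR^{-1}(LB)^\top .
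$$

**Proposition 5.** *Let $\theta_0,\dots,\theta_N>0$ and $n\ge\nu+1+Np$. The blocks*

$$
M_{ii}=\frac{G}{\theta_{i-1}}+\frac{H}{\theta_i},\qquad M_{i+1,i}=-\frac{E}{\theta_i},\qquad C_i=\frac{C}{\theta_i} \tag{9}
$$

*define a chain. For every representable $\varphi$ of this chain, $\operatorname{epi}\varphi$ is an affine image of a face of $\operatorname{conv}(X_n)$.*

*Proof.* Let $t_i=\nu+1+ip$ for $0\le i\le N$. Fix the actuator on during the first $\nu$ periods and during the $\nu-1$ periods preceding each $t_i$ with $i\ge1$. Leave the modes at $t_1,\dots,t_N$ free, and fix all other modes off. These conditions define a face. Denote the free modes by $z_1,\dots,z_N$, and write $\bar x_i=x_{t_i+1}$ and $\bar y_i=y_{t_i}$.

Disregard the bounds for the moment, except that the control is zero when the actuator is off. Then $\bar x_0$ is arbitrary. Eliminating the controls of the periods fixed on leaves exactly the equations

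$$
L(\bar x_i-A^p\bar x_{i-1}-B\bar y_i)=0,\qquad i\in[N].
$$

Given $f$, choose $\rho_0=0$ and then $\rho_i$ with $L(A^p\rho_{i-1}-\rho_i)=f_i$. For $\tilde x_i=\bar x_i-\rho_i$, the equations become

$$
L(\tilde x_i-A^p\tilde x_{i-1}-B\bar y_i)=f_i .
$$

They have full row rank in the variables $\tilde x$ alone. By (3), $M\succ0$, and the minimum of $\sum_{i=0}^N\theta_i(\tilde x_i^\top Q\tilde x_i+\bar y_i^\top R\bar y_i)$ is $V_f(z)$.

Choose one minimizing trajectory for each $z$, and scale all of them by an $\varepsilon>0$ small enough to satisfy the bounds. On the points of $X_n$ in the face with modes $z$, the affine function

$$
J=\sum_{i=0}^N\theta_i\big(w_{t_i}-2\varepsilon\rho_i^\top Q\bar x_i+\varepsilon^2\rho_i^\top Q\rho_i\big)
$$

ranges over $[\varepsilon^2V_f(z),\infty)$. The map $(z,J/\varepsilon^2+\alpha(z))$ thus sends the face onto $\operatorname{epi}(V_f+\alpha)$. ∎

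The next statement, proved in Appendix B, permits a limit in the weights.

**Proposition 6.** *Let $\Xi\subseteq\{0,1\}^N$ be nonempty. Suppose that $\varphi_k\to0$ on $\Xi$ and $\liminf_k\varphi_k>0$ outside $\Xi$. If every $\operatorname{epi}\varphi_k$ has a $\mathcal K$-lift, then $\operatorname{conv}(\Xi)$ has a $(\mathcal K\times\mathbb R_+)$-lift.*

**Theorem 7.** *For every plant satisfying (2), there is a constant $\gamma$ with the following property. If $n\ge\gamma m$ and $\operatorname{conv}(X_n)$ has a $\mathcal K$-lift, then every nonempty subset-sum polytope in $\mathbb R^m$ has a $(\mathcal K\times\mathbb R_+)$-lift.*

*Proof.* Take $U^0=000$, $U^1=111$, and $N=3m+1$, and let $n\ge\nu+1+Np$. In (9), set $\theta_0=1$ and $\theta_i=\Lambda\theta_{i-1}^2$. All estimates below are for $\Lambda\to\infty$, with the plant and $(\pi,\pi_0)$ fixed.

With $\mu_0=\mu_{N+1}=0$, the equation $(M\mu)_i=0$ reads

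$$
E\mu_{i-1}=G\mu_i+\frac{\theta_{i-1}}{\theta_i}\big(H\mu_i-E^\top\mu_{i+1}\big). \tag{10}
$$

Fix $\mu^R_N\ne0$, and define $\mu^R$ by solving (10) backward for $i=N,\dots,2$. Since $\theta_{i-1}/\theta_i\to0$,

$$
\mu_i^R\to(E^{-1}G)^{N-i}\mu_N^R,\qquad (M\mu^R)_1\to G(E^{-1}G)^{N-1}\mu_N^R\ne0.
$$

We can therefore choose a bounded $\mu^L_1$ with $(\mu_1^L)^\top(M\mu^R)_1=1$. Define $\mu^L$ by solving (10) forward for $i=1,\dots,N-1$. By induction, $\mu_i^L=O(\theta_{i-1})$. Moreover, $M\mu^R$ is supported at position 1, $M\mu^L$ is supported at position $N$, and $(\mu^L)^\top M\mu^R=1$.

For $k\in[N]$, let $\mu^{(k)}$ agree with $\mu^L$ up to position $k$ and with $\mu^R$ after it. Then $M\mu^{(k)}$ is supported in $\{k,k+1\}$. For $k<k'$, these supports give

$$
(\mu^{(k')})^\top M\mu^{(k)}=(\mu^L)^\top M\mu^{(k)}=(\mu^L)^\top M\mu^R=1. \tag{11}
$$

Set

$$
\mu(\xi)=\sum_{j=1}^m\pi_j\xi_j\,\mu^{(3j-2)}-\pi_0\,\mu^{(N)} .
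$$

The vector $M\mu^{(3j-2)}$ is supported in segment $j$, where every coordinate of $z(\xi)$ equals $\xi_j$. Hence $M\mu(\xi)=d(z(\xi))$ for a load $d$. By (11), the difference $\mu(\xi)^\top M\mu(\xi)-(\pi^\top\xi-\pi_0)^2$ is separable.

At $z=z(\xi)$ and $\mu=\mu(\xi)$, we have

$$
\mu^\top M\mu\ \ge\ V_d(z)\ \ge\ 2d^\top\mu-\mu^\top M(z)\mu\ =\ \mu^\top M\mu-\sum_i\frac{z_i}{\theta_i}\,\mu_i^\top C\mu_i .
$$

The first inequality follows from $M(z)\succeq M$, and the second from completing the square. The $i$-th term of the last sum is $O(\theta_{i-1}^2/\theta_i)=O(1/\Lambda)$. Thus, up to a separable function,

$$
V_d(z(\xi))=(\pi^\top\xi-\pi_0)^2+O(1/\Lambda).
$$

Proposition 2 now gives representable functions $\varphi_\Lambda$ that tend to zero on $\Xi=\{z(\xi):\pi^\top\xi=\pi_0\}$ and have limit inferior at least 1 elsewhere. By Proposition 5, each $\operatorname{epi}\varphi_\Lambda$ is an affine image of a face of the same set $\operatorname{conv}(X_n)$, so it has a $\mathcal K$-lift. Proposition 6 completes the proof. ∎

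### D. Size of ideal formulations

The size of a conic quadratic formulation is the total dimension of its cones, including linear inequalities. A formulation of size $s$ gives a lift over a product of $s$ positive semidefinite cones of order two [18]. The size of a semidefinite formulation is the total order of its blocks.

We use the following known bounds, where $\mathrm{COR}(k)=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^k\}$.

- For $k\ge2$, a lift of $\mathrm{COR}(k)$ by blocks of order two has at least $(9/7)^{k/2}/\sqrt7$ blocks [18, Theorem 1].
- A semidefinite lift of $\mathrm{COR}(k)$ has size $2^{\Omega(k^{2/13})}$ [19].

**Corollary 8.** *For every plant satisfying (2), every conic quadratic formulation of $\operatorname{conv}(X_n)$ has size $2^{\Omega(\sqrt n)}$, and every semidefinite formulation has size $2^{\Omega(n^{1/13})}$. For a one-dimensional plant with twins, the same bounds hold for $\operatorname{conv}(X_n^\Sigma)$. The implied constants depend on the plant.*

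*Proof.* For each pair $i<j$ in $[k]$, introduce four binary variables satisfying

$$
\xi_{ij}^{11}+\xi_{ij}^{10}=\xi_i,\qquad
\xi_{ij}^{11}+\xi_{ij}^{01}=\xi_j,\qquad
\xi_{ij}^{11}+\xi_{ij}^{10}+\xi_{ij}^{01}+\xi_{ij}^{00}=1 .
$$

These equations have a unique binary solution for each $\xi$, and in it $\xi_{ij}^{11}=\xi_i\xi_j$. At binary points their residuals have absolute value at most three. Adding them with distinct powers of four as multipliers therefore gives one equivalent equation. Thus $\mathrm{COR}(k)$ is a linear image of a subset-sum polytope with at most $2k^2$ items. Apply Theorem 7 or Theorem 4 with $k=\Theta(\sqrt n)$. ∎

The perfect matching polytope of the complete graph on $k$ vertices is likewise a subset-sum polytope with $O(k^2)$ items. The bound $2^{\Omega(k)}$ on its semidefinite lifts in the preprint [20] improves the second bound of Corollary 8 to $2^{\Omega(\sqrt n)}$.

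For the total cost, the obstruction extends beyond the weight ratios that have twins.

**Corollary 9.** *Fix $b$, $q$, the bounds, and a gain with $1/2<a^2<2$. For every $\kappa$ in a dense $G_\delta$ subset of $(\kappa_0(a),\infty)$, there are infinitely many $n$ for which $\operatorname{conv}(X_n^\Sigma)$ has no conic quadratic formulation of size at most $2^{n^{1/3}}$.*

*Proof.* Let $\kappa^*$ have twins, and let $n$ be large. Take the function $V_f+\alpha$ from Theorem 4 for the polytope used in Corollary 8. This function varies continuously with $\kappa$ when $f$ and $\alpha$ are held fixed.

If formulations of size at most $2^{n^{1/3}}$ existed along a sequence $\kappa\to\kappa^*$, then (6) and Proposition 6 would contradict the bound of [18]. Hence none exists on a neighborhood of $\kappa^*$. For each $n_0$, the union of these neighborhoods over $\kappa^*$ and $n\ge n_0$ is open and dense by Proposition 3. Intersect these unions and apply Baire's theorem. ∎

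**Remark 10.** The model in [1] permits several modes and affine terms in the dynamics. Additional modes are removed by passing to the face on which their indicators vanish. Consider then the dynamics $x_{t+1}=Ax_t+By_t+\bar cz_t+\bar f$. Suppose that $x_1=Ax_1+\bar f$ and $B\bar y+\bar c=0$, with $x_1$ and $\bar y$ strictly within their bounds. Passing to the variables $x_t-x_1$ and $y_t-\bar yz_t$, with an affine change in $w_t$, recovers (1). The size bounds therefore apply to these models as well.

## IV. Application: tracking with a fixed controller

Consider an integrator with an on/off actuator:

$$
\begin{aligned}
\min\ &\sum_{t=1}^n\big[(x_{t+1}-\rho_t)^2+\kappa y_t^2+s_tz_t\big]\\
\text{s.t. }&x_1=0,\quad x_{t+1}=x_t+y_t,\quad |x_{t+1}|\le1,\quad |y_t|\le z_t,\quad z_t\in\{0,1\}.
\end{aligned}\tag{12}
$$

**Theorem 11.**

1. *For every fixed integer $\kappa\ge3$, problem (12), with rational references $\rho_t$ and setup costs $s_t\ge0$ as input, is NP-hard.*
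2. *The two-dimensional tracking problem with $A=\operatorname{diag}(1,0)$, $B=Q=I$, $R=3I$, unit setup costs, and unit bounds is NP-hard with the reference signal as its only input.*

*Under the exponential time hypothesis, neither problem can be solved in time $2^{o(n)}$ times a polynomial in the input length.*

*Proof.* Given a subset-sum instance $(\pi,\pi_0)$, carry out the proof of Theorem 4 with the twins of Proposition 3(1) and $n=O(m)$. Since $\sigma=0$, we have $\Gamma\ge1$. The resulting function

$$
\varphi(z)=V_f(z)+\alpha_0+\sum_t\alpha_tz_t
$$

has minimum zero if the instance is feasible, and minimum at least one otherwise. Use the references belonging to $\varepsilon f$, and put $s_t=\varepsilon^2\alpha_t$. Take $\varepsilon$ small enough that (6) holds and $|s_t|\le1$. The optimal value of (12) is then $\varepsilon^2(\min\varphi-\alpha_0)$.

The construction consists of rational linear algebra of polynomial size and three choices: the penalty multiplier in $\varphi^0$, the factor $\lambda$, and $\varepsilon$. Each choice requires an upper bound, or a positive lower bound, on quantities indexed by $z\in\{0,1\}^n$. By Cramer's rule, these quantities are rational numbers whose encoding lengths are bounded by one polynomial in the input length. The three choices can thus be made in turn as powers of two with polynomially bounded exponents.

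Switching the actuator on only enlarges the set of feasible controls. Hence a negative $s_t$ can be replaced with zero, which increases the optimal value by exactly $-s_t$. This proves the first part, with all $s_t\in[0,1]$.

For the second part, let the first state track the reference just constructed. Give the second state a reference $\rho_t'\in[0,2]$. Its optimal cost in period $t$ is $(\rho_t')^2$ if $z_t=0$ and $\tfrac34(\rho_t')^2$ if $z_t=1$. The latter is attained by the admissible control $\rho_t'/4$. The effective setup cost is therefore $1-(\rho_t')^2/4$. Choose a rational $\rho_t'$ that brings this cost within $\varepsilon^2/(3n)$ of $s_t$. Feasible and infeasible instances remain separated.

Finally, the standard reduction from 3-SAT to subset sum uses a number of items linear in the number of variables and clauses. Since $n=O(m)$, the last assertion follows from the sparsification lemma [26]. ∎

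The proof of the first part also works without the bounds. In that setting, the problem with $\kappa=0$ is solvable with $O(n^2)$ arithmetic operations [5], so the difficulty is caused by the quadratic control cost.

## V. Conclusion

We have shown that the single-period convexification of the HCP has no compact exact counterpart over many periods, for any time-invariant plant satisfying (2). In particular, a formulation of size $n2^{O(k)}$ built from disjunctions over $k$ consecutive periods cannot be ideal unless $k=\Omega(\sqrt n)$. Exact optimization is already NP-hard for one fixed integrator with fixed weights.

These results concern exactness. The reductions use data of high precision and do not exclude compact approximate formulations. Theorem 7 also uses the separate stage variables $w_t$. For the total-cost hull, the one-dimensional plants with $\kappa\le\kappa_0(a)$ or $a^2\notin(1/2,2)$ are not covered, and their complexity is left open.

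## Appendix

### A. Proof of Proposition 3

*Part 1.* Let $a=1$. In the coordinates $(D_t,\,D_t-D_{t-1})$, the letters 0 and 1 act in (7) as $T$ and $TK$, where

$$
T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad K=\begin{pmatrix}1&0\\c&1\end{pmatrix}.
$$

Direct multiplication gives

$$
Y(k,l):=KT^lKT^kK=
\begin{pmatrix}
1+ck+2cl+c^2kl & k+l+ckl\\
c\,[(2+ck)(2+cl)-1] & 1+2ck+cl+c^2kl
\end{pmatrix}.
$$

Exchanging $k$ and $l$ exchanges the diagonal entries. Hence $TY(k,l)=Y(l,k)T$ exactly when

$$
k-l=(2+ck)(2+cl)-1.
$$

For $c=1/\kappa$, this equation is satisfied by

$$
k=\kappa^4-2\kappa^2-2\kappa,\qquad l=\kappa^2-2\kappa-1,
$$

since both sides equal $\kappa^4-3\kappa^2+1$. These are positive integers for $\kappa\ge3$. For example, $\kappa=3$ gives $k=57$ and $l=2$. The distinct words

$$
U^0=1\,0^{k-1}\,1\,0^{l-1}\,1\,0,\qquad U^1=0\,1\,0^{l-1}\,1\,0^{k-1}\,1
$$

act as $T^2Y(k,l)$ and $TY(l,k)T$, which are equal. They are twins for every $\sigma$.

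*Part 2.* The ratio $S_t=D_t/D_{t-1}$ evolves under the increasing maps

$$
\Phi_z(S)=1+a^2+cz-a^2/S,\qquad z\in\{0,1\}.
$$

The point $S_-=\max\{1,a^2\}$ is fixed by $\Phi_0$. Let $S_+>S_-$ be the larger fixed point of $\Phi_1$. Both maps preserve $[S_-,S_+]$ and $[S_-,\infty)$. On the latter interval, they reduce a distance $\delta$ to at most $\delta/(1+\delta/S_-)$. A composition of $k$ maps thus has an image of length at most $S_-/k$.

For every infinite binary sequence $\chi$, the limit

$$
S_\chi(c)=\lim_{k\to\infty}\Phi_{\chi_1}\circ\cdots\circ\Phi_{\chi_k}(S_-)
$$

therefore exists. It is strictly increasing in each letter, and changes after position $k$ move it by at most $S_-/k$.

The limit is also analytic in $c>0$. Indeed, for complex $c$ with positive real part, both maps preserve the half-plane $\operatorname{Re}S\ge S_-$ and are bounded there by $1+a^2+|c|+a^2/S_-$. Vitali's theorem applies.

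The images of $[S_-,S_+]$ under the two maps are $[S_-,S_+-c]$ and $[S_-+c,S_+]$. They overlap in a nondegenerate interval exactly when $S_-+2c<S_+$. This is equivalent to $\Phi_1(S_-+2c)>S_-+2c$, hence to $2a^2>S_-(S_-+2c)$, and hence to $\kappa>\kappa_0(a)$.

Fix $c_1$ in this range. Since the two images cover $[S_-,S_+]$, every point of their overlap can be written as $S_\chi(c_1)=S_{\chi'}(c_1)$ with $\chi_1=0$ and $\chi_1'=1$. Only countably many sequences are eventually constant, so we can choose the point such that $\chi$ is not.

For large $c$, we have $S_\chi(c)\le1+a^2<S_-+c\le S_{\chi'}(c)$. By analyticity, $S_\chi-S_{\chi'}$ is nonzero at points $c_2$ arbitrarily close to $c_1$. Flip one sufficiently remote letter of $\chi$ in the appropriate direction, so that the difference has strictly opposite signs at $c_1$ and $c_2$. The signs persist when both sequences are replaced with periodic repetitions of long prefixes. At some $c$ between $c_1$ and $c_2$, the two periodic sequences then have the same value $S^*\ge S_-+c>1$.

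Let $W,W'$ be the reversals of the two prefixes, and put $\sigma=1/S^*$. Running (7) along either word returns the ratio $S^*$ to itself, and so multiplies the pair $(D_{t-1},D_t)$ by a constant. Thus $WW'$ and $W'W$ multiply the pair by the same constant. They end in different letters, so they are twins. ∎

### B. Proof of Proposition 6

We use the theorem of [16] that, for a product of positive semidefinite cones, a polytope of positive dimension has a lift if and only if its slack matrix factors through the cone. The proposition is trivial if $\Xi$ is a single point. Otherwise, let $\beta_i(z)\ge0$ be the facet inequalities of $\operatorname{conv}(\Xi)$, and put $\delta_k=\max_\Xi|\varphi_k|$.

There is a constant $\lambda>0$ such that, for all large $k$, the inequalities

$$
\beta_i(z)+\lambda(\tau+\delta_k)\ge0
$$

are valid for $\operatorname{epi}\varphi_k$. Truncating this set by $\tau\le1+\max\varphi_k$ gives a polytope with a $(\mathcal K\times\mathbb R_+)$-lift. Every valid inequality of this polytope is a nonnegative combination of its facet inequalities. Hence there are $Y_i,Z_z\in\mathcal K\times\mathbb R_+$, depending on $k$, with

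$$
\beta_i(z)+\lambda(\varphi_k(z)+\delta_k)=\langle Y_i,Z_z\rangle,\qquad z\in\Xi .
$$

The left side converges to the slack matrix of $\operatorname{conv}(\Xi)$.

Regard the factors as block diagonal matrices, and put $Z=\sum_{z\in\Xi}Z_z$. Replace $Y_i$ with $Z^{1/2}Y_iZ^{1/2}$ and $Z_z$ with $(Z^\dagger)^{1/2}Z_z(Z^\dagger)^{1/2}$, where $Z^\dagger$ is the pseudoinverse. This preserves the block structure and all inner products. The new factors satisfy $Z_z\preceq I$, and $\operatorname{tr}Y_i$ equals the $i$-th row sum of the factored matrix. They are therefore bounded. The limit along a convergent subsequence factors the slack matrix of $\operatorname{conv}(\Xi)$ through $\mathcal K\times\mathbb R_+$. ∎
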